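# Temporal Scale Estimation without the Network: A Sharp Threshold for Timing One Cascade by Others

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discrete-time cascade is observed faster than it evolves, the observer learns the order of the infections but not the *clock*, that is, where one generation ends and the next begins. Existing clock estimators take the underlying graph as input. We ask whether other cascades on the same graph can replace it. We consider independent cascades with a fixed supercritical reproduction number on a hidden Erdős–Rényi graph with $n$ vertices and average degree $d$, where $1\ll d\le n/\log n$. We prove that $K$ additional cascades allow estimation of the clock with vanishing distortion if and only if $Kn/d^2\to\infty$. In particular, one cascade never determines its own clock, and two cascades determine each other's clocks exactly when $d=o(\sqrt n)$. The threshold is attained by a linear-time algorithm that knows no model parameters and uses only the final infected sets of the additional cascades. Below the threshold, estimation is impossible even if the parameters are known and the additional cascades are perfectly timed.

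## 1 Introduction

Models of spreading processes on networks often proceed in generations: the vertices infected in one timestep are the ones that transmit in the next. Observations rarely follow this schedule. When they are more frequent than the timesteps, each generation arrives in pieces, which must be regrouped before the model can be used for inference. Magner, Kaminski and Bogdanov (2021) formalized this task as *clock estimation*. Their algorithm, FastClock, uses the graph and the model parameters to predict the size of each generation.

**The need to work without the graph.** Records of who was infected are often easier to obtain than contact networks. The usual remedy is to learn the network from cascades, but standard methods for doing so use infection times, which are what we lack. It is therefore natural to ask whether several untimed cascades on one unknown graph can determine their clocks directly. A single cascade cannot.

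**Example 1 (A cascade does not reveal its own clock).** Run an independent cascade from a random vertex of a hidden Erdős–Rényi graph, with reproduction number $2$. In a large outbreak, the infected fraction approximately follows the iteration $x\mapsto 1-e^{-2x}$. Consecutive generations might end near the fractions $0.10, 0.18, 0.30, 0.46$, or near $0.14, 0.24, 0.39, 0.54$. Which orbit is followed depends on chance events in the first few steps. By symmetry, the infection order is a uniformly random list of distinct vertices, given its length, so it does not distinguish these possibilities.

Now add a second cascade from an unrelated seed, and reveal only the set of vertices that it eventually infects. By itself, this is a uniformly random set, given its size. We show that the list and the set together locate all generations of the first cascade to within $o(n)$ positions, provided that $1\ll d\ll\sqrt n$.

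**Prior work.** DiTursi, Katsios and Bogdanov (2017) introduced network clocks and computed them by dynamic programming. The closest work to ours is that of Magner et al. (2021, 2022). On Erdős–Rényi graphs, their 2021 theorem bounds the distortion of FastClock by $O(d^{-1/3})$. It assumes a constant transmission probability, boundedly many observations per timestep, and a cascade that infects $o(n)$ vertices. Both estimators require the graph.

Learning a graph from timed cascades was studied by Netrapalli and Sanghavi (2012) and Abrahao et al. (2013), and with noisy times by Hoffmann and Caramanis (2019). Mossel and Sridhar (2024) and Dreveton, Mürmann and Thiran (2026) use one or a few timed cascades to find hubs or a dense subgraph in a hidden network. We infer in the opposite direction: time is the unknown, and the graph has no planted structure.

We use two known phenomena. Vertices of high degree tend to be infected early (Barthélemy et al., 2004; Christakis and Fowler, 2010). A large Reed–Frost epidemic follows a deterministic curve with a random time shift (Barbour and Utev, 2004). Our cascades also live on correlated Erdős–Rényi graphs in the sense of Pedarsani and Grossglauser (2011), although here the vertex labels are known and the edges are not.

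**Our contributions.** We formulate clock estimation on a hidden graph and show that $K\asymp d^2/n$ is its threshold (Theorems 1 and 2). Our algorithm, CrossClock, handles unbounded oversampling and cascades that infect a constant fraction of the vertices. It succeeds with so few cascades that no method can recover a positive fraction of the edges. The lower bound follows from a contiguity theorem for cascades that share a graph.

We also show that when the reproduction number is known and diverges, as in the regime analyzed for FastClock, neither the graph nor other cascades are needed. With constant transmission probability, distortion $O_P(d^{-1/2})$ is then attainable (Proposition 4). This is why we concentrate on bounded reproduction numbers.

**Organization of the paper.** Section 2 defines the problem. Section 3 states the algorithm and the results, and Section 4 outlines the proofs. Section 5 lists open questions. The appendices contain a glossary and complete proofs.

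## 2 Problem formulation and notation

### 2.1 General formulation

We use the independent cascade model (Kempe, Kleinberg and Tardos, 2003), with transmission probability $s$ and no external infections, in its live-edge form.

**Definition 1 (Cascade).** Given a graph $G$ on $[n]$, form the *live graph* $H$ by keeping each edge independently with probability $s$. Choose a uniformly random *seed*. The generation $S_t$ is the set of vertices at distance $t$ from the seed in $H$, and $(S_0,S_1,\dots)$ is the *infection sequence*. The cascade is *major* if it infects more than $\sqrt n$ vertices.

Write $R_t=S_0\cup\dots\cup S_t$, $b_t=|R_t|$ and $x_t=b_t/n$, with $b_t=0$ for $t<0$. Let $T$ index the last nonempty generation, and let $m=b_T$.

**Definition 2 (Observation and clock).** The *infection order* $\pi=(\pi(1),\dots,\pi(m))$ lists $S_0,S_1,\dots,S_T$ in turn, each in an independent uniformly random order. A *clock* is a subset of $\{0,\dots,m\}$ containing $0$ and $m$. Its elements are called *ticks*. The ground truth clock is $C=\{b_t:t\in\mathbb Z\}$.

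This is the finest form of uniform oversampling. Suppose that we instead observe $\pi$ cut into unordered blocks, at positions that include the ticks and do not depend on the orders within generations. The uniform stretching in the experiments of Magner et al. is an example. Shuffling each block then produces an observation as in Definition 2. Our upper bounds therefore carry over, since moving each estimated tick to the nearest cut at most doubles the largest tick error.

**Definition 3 (Distortion; Magner et al., 2021).** A clock *separates* positions $i<j$ if it has a tick in $[i,j)$. The distortion $\operatorname{dis}(C,C')$ is the number of pairs separated by exactly one of $C$ and $C'$, divided by $\binom n2$.

We write $h(C,C')$ for the Hausdorff distance between the two sets of ticks.

### 2.2 Specialization to a hidden graph

Let $G\sim G(n,p)$, and put $d=np$ and $\lambda=ds$. Given $G$, run $K+1$ independent cascades, with live graphs $H_0,\dots,H_K$ and seeds $o_0,\dots,o_K$. Cascade $0$ is the *target*, and the notation above refers to it. The others are *references*, with final infected sets $I_1,\dots,I_K$. The graph is never observed.

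Let $\mathcal E$ be the event that the target and at least one reference are major.

**Definition 4 (Consistency).** An estimator $\hat C$, computed from $\pi$ and the references, is *consistent* if $\Pr[\mathcal E,\ \operatorname{dis}(C,\hat C)>\epsilon]\to0$ for every $\epsilon>0$.

Throughout,
$$\kappa=\frac{Kn}{d^2},\qquad \phi(x)=1-e^{-\lambda x},\qquad \Gamma(x)=-(1-x)\log(1-x).$$
For fixed $\lambda>1$, let $\zeta\in(0,1)$ be the positive fixed point of $\phi$. Then $\Pr[\mathcal E]\ge\zeta^2-o(1)$ whenever $K\ge1$. The symbols $O_P$ and $o_P$ denote bounds in probability. A bound holds *on* an event if it holds after multiplication by the indicator of that event. The letter $c$ denotes a positive constant depending only on $\lambda$, whose value may change.

## 3 Main results: Algorithm, approximation guarantee and lower bound

### 3.1 The CrossClock algorithm

The number of references that infect a vertex is weakly correlated with its degree. Along the target's infection order, the expected degree is constant within each generation and drops at each tick. Partial sums of the centered counts therefore follow a polygon. We will see that, up to scale, this polygon is inscribed in the curve $\Gamma$, whatever the parameters are. CrossClock finds one point of contact and computes the other ticks from it.

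> **Algorithm 1: CrossClock**
>
> **Data:** $n$, the infection order $\pi$, and the sets $I_1,\dots,I_K$.
> **Result:** An estimated clock $\hat C$.
>
> 1. For each vertex $v$, set $y_v=\sum_{k:\,|I_k|>\sqrt n}\big(\mathbf 1\{v\in I_k\}-|I_k|/n\big)$.
> 2. For $j\le m$, set $Z(j)=\sum_{i\le j}y_{\pi(i)}$.
> 3. Set $\hat\lambda=-\frac nm\log(1-\frac mn)$, $\ \hat\phi(x)=1-e^{-\hat\lambda x}$ and $\hat\alpha=Z(m)/\Gamma(m/n)$.
> 4. Let $\hat b$ maximize $Z(j)-\hat\alpha\,\Gamma(j/n)$ over the integers $j$ in the window $\mathcal W=[m/(4\hat\lambda),\,m/2]$.
> 5. Return $\hat C=\{0,m\}\cup\{\lfloor n\hat\phi^{\,j}(\hat b/n)\rfloor:-n\le j\le n\}$.

Here $\hat\phi^{\,j}$ is the $j$th iterate of $\hat\phi$, or of its inverse when $j<0$. If $m=n$ or $\mathcal W$ contains no integer, the algorithm returns $\{0,m\}$.

### 3.2 Approximation guarantee for CrossClock

**Assumption 1 (Model parameters).** The number $\lambda>1$ is fixed, $d\to\infty$, $d=o(n)$, and $K=K(n)\ge1$.

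**Theorem 1 (CrossClock approximation theorem).** *Suppose that Assumption 1 holds and $\kappa\to\infty$. Then, on $\mathcal E$,*
$$h(C,\hat C)=O_P\Big(\frac{d^2}{K}+d+\sqrt n\Big)\qquad\text{and}\qquad \operatorname{dis}(C,\hat C)=O_P\Big(\frac1\kappa+\frac dn+\frac1{\sqrt n}\Big).$$

The theorem allows $K=o(d)$, and in that case the graph cannot be learned even in part. Only $O(Kn)=o(nd)$ edges are expected to be live in any of the cascades. Given all live graphs, every other pair is an edge with probability at most $p=o(1)$. Hence any list of $O(nd)$ pairs computed from the cascades contains $o(nd)$ edges in expectation.

### 3.3 A matching lower bound

Let $P$ be the joint law of the $K+1$ infection sequences. Let $Q$ be the product of the law of the target and the joint law of the references. Thus, under $Q$, the target runs on an independent copy of $G$.

**Theorem 2 (Impossibility at and below the threshold).** *Suppose that Assumption 1 holds, $d\le n/\log n$, and $\kappa=O(1)$.*

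1. *$Q$ is contiguous with respect to $P$, and $\|P-Q\|_{TV}=O(\sqrt\kappa)$.*
2. *There is an $\epsilon=\epsilon(\lambda)>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat C}\ \Pr[\mathcal E,\ \operatorname{dis}(C,\hat C)>\epsilon]>0.$$
*The infimum is over all estimators that are given $\pi$, all model parameters, and the complete infection sequences of the references.*

Applying Theorem 2 along subsequences gives the threshold.

**Corollary 3 (Sharp threshold).** *Under Assumption 1, with $d\le n/\log n$, a consistent estimator exists if and only if $Kn/d^2\to\infty$. For $K=1$, it exists if and only if $d=o(\sqrt n)$.*

The obstruction disappears when the early generations are large enough to be predictable.

**Proposition 4 (Diverging reproduction number).** *If $\lambda\to\infty$ and $\lambda<n$, then a clock computed from $n$, $\lambda$ and $m$ alone has distortion $O_P(\lambda^{-1/2})$.*

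For constant $s$ this is $O_P(d^{-1/2})$. The FastClock bound is $O(d^{-1/3})$, though it is stated with an exponentially small failure probability and allows rare external infections.

### 3.4 Running time analysis

**Theorem 5 (Running time of CrossClock).** *CrossClock uses $O(n+\sum_k|I_k|)$ arithmetic operations and evaluations of $\exp$ and $\log$.*

## 4 Proof sketches

### 4.1 Sketch of proof of Theorem 1

Given $H_0$, the live graph of a reference is an independent Erdős–Rényi graph together with about an $s$-fraction of the edges of $H_0$. Differentiating in this fraction shows that each major reference contributes about $ns\zeta(1-\zeta)\Gamma(x_t)$ to $Z(b_t)$. The slope of $Z$ therefore changes by order $K/d$ at each tick in the window. A score has variance $O(K+K^2/d)$, so a standard cumulative-sum argument locates one tick to within $O_P(d^2/K+d)$. Extrapolation is stable in both directions, because $\phi$ contracts near $\zeta$ and $\phi^{-1}$ contracts near $0$.

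### 4.2 Sketch of proof of Theorem 2

The conditional law of $H_0$ given the references is complicated, because the references depend on one another through $G$. We simplify it by revealing additional information. We reveal the edges that are live in more than one reference. We then assign each remaining pair at random to the only reference that may use it, and reveal this assignment. The conditional law now factors over disjoint blocks of pairs, while each transmission stays hidden within its block.

Replacing this law by the product of its marginals costs $O(\kappa)$ in relative entropy. Replacing the resulting cascade by a homogeneous one costs another $O(\kappa)$. Under $Q$, the only informative statistic is $m$. Two seeds in the same giant component give the same $m$ but asymptotically independent time shifts, so $m$ does not determine the clock.

### 4.3 Full proof of Theorem 5

Step 1 reads each $I_k$ once and subtracts a common constant from all the counts. Each later step uses $O(n)$ operations. ∎

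## 5 Conclusions and future work

On a hidden Erdős–Rényi graph, cascades determine one another's clocks long before they determine the edges. Final infected sets and a linear-time algorithm attain the same threshold as exact timestamps and unlimited computation.

We have not shown that the rate in Theorem 1 is optimal above the threshold. Bounded $d$ is not covered, and neither is the lower bound for $d>n/\log n$. Finally, CrossClock relies on fluctuations of the degrees. It would be interesting to know how many cascades are needed on a hidden random regular graph, where there are none.

## Appendix A. Glossary of notation

1. $p$, $s$: the edge and transmission probabilities. Also $d=np$ and $\lambda=ds$.
2. $H_k$, $o_k$, $I_k$: the live graph, seed and final infected set of cascade $k$. Marginally, $H_k\sim G(n,\lambda/n)$.
3. $S_t$, $R_t$: generation $t$ of the target, and the union of its generations up to $t$. Also $b_t=|R_t|$ and $x_t=b_t/n$.
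4. $\kappa=Kn/d^2$ and $\ell=d+d^2/K$.
5. A component is *large* if it has more than $\sqrt n$ vertices, and *small* otherwise. $A(H)$ is the union of the large components of $H$.
6. $f_z(H)=\sum_{v\in A(H)}z_v$, for $z\in\mathbb R^n$.
7. "With high probability" (whp) means with probability $1-o(1)$.

## Appendix B. Proofs

### B.1 Preliminaries

**Lemma 6 (Distortion and tick error).** *For clocks $C,C'$ with $h=h(C,C')$, we have $h^2\le\binom n2\operatorname{dis}(C,C')\le4hm$.*

*Proof.* Some tick $b$ of one clock is at distance $h$ from the other clock. The $h^2$ pairs in $(b-h,b]\times(b,b+h]$ are separated by only the first of these clocks.

For the upper bound, let $a<b$ be consecutive ticks of $C$, and suppose that $C'$ separates $i<j$ in $(a,b]$. The separating tick is within $h$ of $a$ or $b$, so $i\le a+h$ or $j>b-h$. There are at most $2h(b-a)$ such pairs. Sum over the intervals of $C$, and then exchange the two clocks. ∎

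**Lemma 7 (Components).** *Let $F\sim G(n,a)$, where $na\to\lambda>1$.*

1. *For large $n$, every fixed graph $H'$, every vertex $v$ and every $j\le cn$, the component of $v$ in $F\cup H'$ has size $j$ with probability at most $e^{-cj}$.*
2. *With probability $1-O(n^{-2})$, $F$ has at most one large component. Moreover, $|A(F)|/n\to\zeta$ in probability.*

*Proof.* (1) Explore the component one vertex at a time, testing in $F$ the pairs from the current vertex to all undiscovered vertices. If the component has size $j$, then the first $j(n-j)$ tests have at most $j-1$ successes. Apply a Chernoff bound.

(2) Write $F=F^-\cup F^+$, with independent Erdős–Rényi graphs $F^-$ and $F^+\sim G(n,n^{-7/4})$. With probability $1-O(n^{-2})$, three things hold: $F^-$ has no component of size in $[\log^2n,cn]$; $F^+$ joins every two components of $F^-$ of size above $cn$; and $F^+$ has at most $n^{1/4}$ edges. All but at most one component of $F$ then have size at most $(n^{1/4}+1)\log^2n\le\sqrt n$. The last assertion now follows from the theorem of Erdős and Rényi (1960) that the largest component has $(\zeta+o_P(1))n$ vertices. ∎

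We next use the threshold construction of Sellke (1983). Take $n-1$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\lambda/n$. Let $\Phi(k)$ be one plus the number of them that are at most $k$. Then $(b_t)_{t\ge0}$ has the law of the sequence $b_0=1$, $b_{t+1}=\Phi(b_t)$. Indeed, in both sequences the next increment has conditional law $\operatorname{Bin}(n-b_t,\,1-(1-\lambda/n)^{b_t-b_{t-1}})$.

Put $\bar\Phi(k)=1+(n-1)(1-(1-\lambda/n)^k)$, which is the mean of $\Phi(k)$ and is at least $n\phi(k/n)$. Uniformly in $1<\lambda<n$,
$$\max_{k\le n}|\Phi(k)-\bar\Phi(k)|=O_P(\sqrt n),\qquad \max_{1\le k\le n}\frac{|\Phi(k)-\bar\Phi(k)|}{\bar\Phi(k)^{2/3}}=O_P(\lambda^{-1/6}).\tag{1}$$
The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. It implies the second for $k>n/\lambda$, where $\bar\Phi(k)\ge n/2$. For $k\le n/\lambda$ we have $\bar\Phi(k)\ge\lambda k/2$ and $\operatorname{Var}\Phi(k)\le\lambda k$. By Bernstein's inequality, a deviation of $L\lambda^{1/2}k^{2/3}$ with $L\ge1$ has probability at most $2\exp(-Lk^{1/3}/3)$. The sum of these bounds over $k$ tends to $0$ as $L\to\infty$.

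**Lemma 8 (Growth of the cascade).** *For fixed $\lambda>1$,*
$$\sup_{t\in\mathbb Z}|x_{t+1}-\phi(x_t)|=O_P(n^{-1/2}),\qquad \sup_{t\ge0}\frac{|b_{t+1}-n\phi(x_t)|}{b_t^{2/3}}=O_P(1),\qquad \mathbb E\,T=O(\log n).$$

*Proof.* The first two claims follow from (1), since $\bar\Phi(k)=n\phi(k/n)+O(1)$.

For the third, note that $\lambda(1-\zeta)=\phi'(\zeta)<1$, and choose $\beta<\zeta$ with $\lambda(1-\beta)<1$. By Chernoff bounds, with probability $1-O(1/n)$ we have $\Phi(k)\ge(1+c)k$ whenever $c^{-1}\log n\le k\le\beta n$. Also $b_t>t$ for $t\le T$. On this event, the cascade either ends or reaches size $\beta n$ within $O(\log n)$ steps. From then on, the expected generation size shrinks by a factor of at most $\lambda(1-\beta)$ per step. Thus $T=O(\log n)$ with probability $1-O(1/n)$, and $T<n$ always. ∎

Since $\phi(x)\le\lambda x$, Lemma 8 shows that, whp, a major cascade has
$$x_t\in[\zeta/(3\lambda),\,2\zeta/5]\quad\text{for some }t.\tag{2}$$

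**Lemma 9 (The final size does not locate any tick).** *Fix $\lambda>1$, a compact interval $\mathcal I\subset(0,\zeta)$, and $\epsilon>0$. There is an $\eta>0$ such that, for all large $n$ and every function $\xi:[n]\to\mathcal I$,*
$$\Pr\big[\,|x_t-\xi(m)|\le\eta\text{ for some }t\,\big]\le\epsilon.$$

*Proof.* Fix $[\beta_0,\beta]\subset(0,\zeta)$ containing $\mathcal I$ in its interior, and take $\eta$ small. The event in question forces the cascade to be major. By Lemma 7 we may therefore replace $m$ by the size of the largest component of $H_0$, at a cost of $o(1)$.

Run a second cascade in the same live graph $H_0$ from an independent seed, and denote its quantities by primes. Given $H_0$, the two cascades are independent and identically distributed. By Jensen's inequality, the square of the probability to be bounded is at most
$$\Pr\big[\exists\,t,t':\ x_t,x'_{t'}\in[\beta_0,\beta],\ |x_t-x'_{t'}|\le2\eta\big]+o(1).\tag{3}$$

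We linearize $\phi$ using the logarithm of its Koenigs function. For $0<x<\zeta$, put $u_j=\phi^{-j}(x)$ and
$$\psi(x)=\lim_{j\to\infty}\log(\lambda^ju_j)=\log x+\sum_{j\ge1}\log\frac{\lambda u_j}{\phi(u_j)}.$$
Both $u_j$ and $du_j/dx$ decay geometrically, uniformly for $x\le\phi(\beta)$. On this range, therefore, $\psi(x)=\log x+O(x)$ and $\psi'(x)=O(1/x)$. By construction, $\psi(\phi(x))=\psi(x)+\log\lambda$.

Suppose that the second supremum in Lemma 8 is at most $L$. Let $r$ be a constant that is large in terms of $L$, and suppose that $T\ge r$, so that $b_r>r$. As long as $t\ge r$ and $x_{t+1}\le\beta$, we have $b_{t+1}\ge(1+c)b_t$ and
$$\psi(x_{t+1})=\psi(x_t)+\log\lambda+O(Lb_t^{-1/3}).$$
Summing, we obtain
$$\psi(x_t)=\log x_r+(t-r)\log\lambda+O(Lr^{-1/3}+x_r)\qquad(t\ge r,\ x_t\le\beta).$$
The same argument applies to the second cascade, and $x_r,x'_r=o_P(1)$. So, outside an event whose limiting probability vanishes as $L\to\infty$, the event in (3) implies that $T,T'\ge r$ and
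$$\operatorname{dist}\big(\log(b_r/b'_r),\,(\log\lambda)\mathbb Z\big)=O(\eta+Lr^{-1/3}).$$

As $n\to\infty$, the first $r$ generations of the two cascades converge in law to those of two independent Galton–Watson processes with Poisson$(\lambda)$ offspring. For such a process, $\lambda^{-r}$ times the population up to generation $r$ converges almost surely to a limit $W$. This limit is positive on survival and has no atoms in $(0,\infty)$ (Athreya and Ney, 1972, Chapter I). Let $n\to\infty$, then $r\to\infty$, and then $L\to\infty$. The upper limit of (3) is at most
$$\Pr\big[W,W'>0,\ \operatorname{dist}(\log(W/W'),(\log\lambda)\mathbb Z)\le\eta/c\big].$$
This tends to $0$ with $\eta$, because $W$ and $W'$ are independent and have no positive atoms. ∎

### B.2 Proof of Theorem 1

In this subsection the hypotheses of Theorem 1 are in force. Thus $s\to0$, $p\to0$, $ns\to\infty$ and $\ell=o(n)$.

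The first lemma is a case of the tensorization of maximal correlation (Witsenhausen, 1975).

**Lemma 10 (References are weakly correlated).** *For every real function $f$, both unconditionally and conditionally on $(H_0,o_0)$,*
$$\operatorname{Var}\sum_{k=1}^Kf(H_k,o_k)\le(Ks)^2\,\ell\,\operatorname{Var}f(H_1,o_1).$$

*Proof.* In either case the edges of $G$ are independent, with some probabilities $p_e$. For distinct references $k,l$, the pairs $(\mathbf 1\{e\in H_k\},\mathbf 1\{e\in H_l\})$ are independent over $e$. Each has correlation $s(1-p_e)/(1-sp_e)\in[0,s]$.

Averaging $f$ over the seed does not change the covariance of terms $k$ and $l$. Expand the averaged function in the orthonormal basis of products of standardized edge indicators. The covariance is the sum of the squared nonconstant coefficients, each multiplied by a nonempty product of these correlations. It is therefore at most $s\operatorname{Var}f$. Finally, $K+K^2s\le(Ks)^2\ell$. ∎

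**Lemma 11 (Response of one reference).** *Fix a constant $L$, and condition on a graph $H_0$ whose degree vector $\deg$ satisfies $\|\deg\|_2^2\le Ln$. Uniformly over such $H_0$ and $z\in[-1,1]^n$, we have $\operatorname{Var}f_z(H_1)=O(n)$. If also $\sum_vz_v=0$, then*
$$\mathbb Ef_z(H_1)=s\,\zeta(1-\zeta)\langle z,\deg\rangle+o(ns).$$

*Proof.* Given $H_0$, the edges of $H_1$ are independent. They have probability $s$ on $H_0$ and probability $a=ps(1-s)/(1-ps)$ elsewhere. Note that $na\to\lambda$ and $a=o(s)$.

Let $F\sim G(n,a)$. Form $F_\theta$ by adding each edge of $H_0$ to $F$ independently with probability $\theta$. Then $H_1$ has the law of $F_\sigma$, where $\sigma=(s-a)/(1-a)$.

**Variance.** Put $\partial_ef_z(H)=f_z(H\cup e)-f_z(H\setminus e)$. Its absolute value is at most the total size of the small components of $H\setminus e$ that meet $e$. For $\theta\le\sigma$, the graph $F_\theta\setminus e$ has the law of $F_\theta$ conditioned on an event of probability at least $1/2$. Lemma 7(1) therefore gives
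$$\mathbb E\,(\partial_ef_z(F_\theta))^2=O(1).\tag{4}$$
By the Efron–Stein inequality, $\operatorname{Var}f_z(H_1)=O\big(\sum_e\Pr[e\in H_1]\big)=O(n)$.

**Mean.** Since $\sum_vz_v=0$, symmetry gives $\mathbb Ef_z(F)=0$ exactly. Differentiating in $\theta$, we get
$$\mathbb Ef_z(H_1)=(1-a)\int_0^\sigma\sum_{e\in H_0}\mathbb E\,\partial_ef_z(F_\theta)\,d\theta.\tag{5}$$

The values $\partial_ef_z(F_\theta)$ and $\partial_ef_z(F)$ agree unless an added edge touches a small component of $F\setminus e$ that meets $e$. By symmetry and Lemma 7(1), a given vertex $w\ne v$ shares a small component with $v$ with probability $O(1/n)$. The probability of disagreement is thus at most $\theta\sum_{v\in e}(\deg(v)+O(1))$. These probabilities sum to $O(ns)$ over the $O(n)$ edges of $H_0$. By (4) and two applications of the Cauchy–Schwarz inequality, replacing $F_\theta$ by $F$ changes the sum in (5) by $O(n\sqrt s)=o(n)$.

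It remains to compute $\mathbb E\,\partial_ef_z(F)$ for $e=uv$. Consider the components of $u$ and $v$ in $F\setminus e$.

- If both are large, the difference is zero.
- If both are small, the difference is zero unless one has more than $\sqrt n/2$ vertices. This case contributes $o(1)$, by Lemma 7(1).
- The component of $u$ is small and that of $v$ is large with probability $\zeta(1-\zeta)+o(1)$. The difference is then the sum of $z$ over the component of $u$. Every $w\notin\{u,v\}$ has the same probability $O(1/n)$ of appearing in this sum, and $\sum_{w\notin\{u,v\}}z_w=O(1)$. So this case contributes $\zeta(1-\zeta)z_u+o(1)$.

The fourth case is symmetric to the third. Hence $\mathbb E\,\partial_ef_z(F)=\zeta(1-\zeta)(z_u+z_v)+o(1)$. Substituting into (5) proves the claim. ∎

From now on we work on $\mathcal E$. Let $K^*$ be the number of major references, and put
$$\alpha=K^*ns\,\zeta(1-\zeta).$$
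We have $K/K^*=O_P(1)$. This is trivial along subsequences on which $K$ is bounded. If $K\to\infty$, then $K^*/K\to\zeta$ in probability, because the seeds are independent given the live graphs and $\mathbb E\big||A(H_k)|/n-\zeta\big|\to0$.

Let $\tau$ be the first $t$ with $x_t\ge\zeta/(8\lambda^2)$. Since $m/n\to\zeta$, Lemma 8 applied at $t=T$ gives
$$\hat\lambda=\lambda+O_P(n^{-1/2}).\tag{6}$$
Lemma 8 also gives a constant $J$ such that, whp, $\mathcal W\subset[b_\tau,b_{\tau+J}]$ and each of $S_{\tau+1},\dots,S_{\tau+J}$ has at least $cn$ vertices.

**Proposition 12 (The inscribed polygon).** *On $\mathcal E$, we have $\|y\|_2^2=O_P(n(Ks)^2\ell)$ and*
$$Z(b_t)=\alpha\,\big(\Gamma(x_t)+o_P(1)\big)\qquad\text{for }t\in\{\tau,\dots,\tau+J\}\cup\{T+1\}.$$

*Proof.* Let $\iota_k=\mathbf 1\{o_k\in A(H_k)\}$, and define
$$\tilde y_v=\sum_{k=1}^K\iota_k\big(\mathbf 1\{v\in A(H_k)\}-|A(H_k)|/n\big).$$
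Reference $k$ contributes equally to $y$ and $\tilde y$ unless $H_k$ has two large components. By Lemma 7(2), $\max_v|y_v-\tilde y_v|=O_P(K/n^2)$. This error is negligible in both claims, so we work with $\tilde y$. By symmetry $\mathbb E\tilde y_v=0$, and the first claim follows from Lemma 10.

Each listed $t$ is a stopping time for the target. Given $S_0,\dots,S_t$, there are no edges of $H_0$ between $R_{t-1}$ and $R_t^c$. The pairs inside $R_t^c$, and those between $S_t$ and $R_t^c$, are still present independently with probability $\lambda/n$. Hence the degrees in $H_0$ satisfy
$$\sum_{v\notin R_t}\deg(v)=\lambda n(1-x_t)(1-x_{t-1})+o_P(n).$$
Put $z_v=\mathbf 1\{v\in R_t\}-x_t$. The total degree is $\lambda n+o_P(n)$, so
$$\langle z,\deg\rangle=\lambda n\,x_{t-1}(1-x_t)+o_P(n)=n\Gamma(x_t)+o_P(n).\tag{7}$$
The last step uses $\lambda x_{t-1}=-\log(1-x_t)+o_P(1)$, from Lemma 8.

Now condition on $(H_0,o_0)$, which determines $z$. Since $\|\deg\|_2^2=O_P(n)$, we may apply Lemma 11. Writing $\mu$ for the conditional mean of $f_z(H_1)$, we have
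$$\sum_{v\in R_t}\tilde y_v=K^*\mu+\sum_{k=1}^K\iota_k\big(f_z(H_k)-\mu\big).$$
Each term of the last sum has variance $O(n)$. Its mean is $\operatorname{Cov}(|A(H_k)|,f_z(H_k))/n$, which is $O(1)$ by the variance bound of Lemma 11 for $z$ and for the all-ones vector. By Lemma 10, the sum is $O(K)+O_P(Ks\sqrt{n\ell})=o_P(Kns)$. Lemma 11 and (7) give $K^*\mu=\alpha(\Gamma(x_t)+o_P(1))$, which completes the proof. ∎

*Proof of Theorem 1.* Proposition 12 at $t=T+1$ gives $\hat\alpha/\alpha\to1$ in probability. So whp $\hat b$ maximizes
$$\Psi(j)=Z(j)/\hat\alpha-\Gamma(j/n)$$
over $\mathcal W$. Moreover, $\Psi(b_t)=o_P(1)$ for $\tau\le t\le\tau+J$.

**Locating one tick.** Consider one of the $J$ intervals $[b_{t-1},b_t]$ with $\tau<t\le\tau+J$. Its length $w$ is whp at least $c_0n$, for a constant $c_0>0$. On this interval, let $N$ be the difference between $Z$ and its chord.

Condition on all infection sequences. The scores of $S_t$ then appear in uniformly random order. The quantity $N(b_{t-1}+i)/i$ is the centered mean of a sample of size $i$ drawn without replacement. It is a reverse martingale in $i$, with variance at most $\|y\|_2^2/(wi)$. By Doob's inequality and Proposition 12,
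$$\Pr\Big[\max_{i_0\le i\le w}\frac{|N(b_{t-1}+i)|}{i}>\frac{c_0\alpha}{16n}\Big]\le\frac{256\,n^2\|y\|_2^2}{c_0^2\alpha^2\,w\,i_0}=O_P(\ell/i_0).$$
The same bound holds from the right endpoint. Consequently there is an $i_0=O_P(\ell)$ such that $|N(j)|\le c_0\alpha i/(16n)$ whenever $j\in[b_\tau,b_{\tau+J}]$ is at distance $i\ge i_0$ from its nearest tick.

Call that nearest tick $b$. Since $\Gamma''\le-1$, the value $\Gamma(j/n)$ exceeds the chord of $\Gamma$ by at least $i(w-i)/(2n^2)\ge c_0i/(4n)$. The chord of $\Psi$ has slope $o_P(1/n)$. So, whp,
$$\Psi(j)\le\Psi(b)-\frac{c_0\,i}{8n}\qquad\text{for all such }j.\tag{8}$$

By (2), the window contains a tick, so $\Psi(\hat b)\ge-o_P(1)$. By (8), the tick $b_{t_0}$ nearest to $\hat b$ is therefore at distance $o_P(n)$ from it. The endpoints of $\mathcal W/n$ converge to $\zeta/(4\lambda)$ and $\zeta/2$. By Lemma 9, the distance from these two numbers to the set $\{x_t\}$ is bounded below in probability. Hence $b_{t_0}\in\mathcal W$ whp, and so $\Psi(\hat b)\ge\Psi(b_{t_0})$. Using (8) again, we obtain
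$$|\hat b-b_{t_0}|=O_P(\ell).$$

**Locating the other ticks.** By (6) and Lemma 8,
$$\delta:=|\hat b/n-x_{t_0}|+\sup_{t\in\mathbb Z}|x_{t+1}-\hat\phi(x_t)|=O_P(\ell/n+n^{-1/2}).$$
The map $\hat\phi$ is an increasing bijection of $[0,m/n]$, and whp it and its inverse have bounded Lipschitz constants. There are also constants $0<\beta_0<\beta<\zeta$ and $\varrho<1$ such that, whp, $\hat\phi$ is $\varrho$-Lipschitz on $[\beta,m/n]$ and $\hat\phi^{-1}$ is $\varrho$-Lipschitz on $[0,\beta_0]$.

Put $e_j=|\hat\phi^{\,j}(\hat b/n)-x_{t_0+j}|$. The two sequences being compared are nondecreasing in $j$, and at $j=0$ they lie in a fixed compact subset of $(0,\zeta)$. Going forward, both exceed $\beta$ after a bounded number of steps, during which $e_j=O(\delta)$. From then on, $e_{j+1}\le\varrho e_j+\delta$. Going backward, both fall below $\beta_0$ after a bounded number of steps. From then on, $e_{j-1}\le\varrho e_j+O(\delta)$.

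Thus $\sup_je_j=O(\delta)$, which gives $h(C,\hat C)=O_P(\ell+\sqrt n)$. Lemma 6 gives the bound on the distortion. ∎

### B.3 Proof of Theorem 2

Implied constants may now depend on $\sup_n\kappa$. The hypothesis $d\le n/\log n$ gives
$$\frac{K\log n}{d}\le\kappa.\tag{9}$$
In particular $Ks\to0$, and we assume that $Ks\le1/2$. We write $\operatorname{KL}$ for relative entropy.

**Lemma 13 (One planted coordinate).** *Let $0<\gamma<s\le1/2$. Let $\mu$ be the law on $\{0,1\}^r$ under which one uniformly chosen coordinate is Bernoulli$(s)$ and the others are Bernoulli$(\gamma)$, independently given that choice. Let $\nu$ be the product of the marginals of $\mu$. Then*
$$\operatorname{KL}(\nu\|\mu)\le\frac32s^2+\frac{s^3}{2r\gamma}.$$

*Proof.* Let $N$ be the number of ones. Put
$$u=\frac{s-\gamma}{r\gamma},\qquad \eta=\frac{s-\gamma}{1-\gamma},\qquad z=\frac{r-N}{r}\,\eta\le s.$$
With respect to independent Bernoulli$(\gamma)$ coordinates, $\mu$ has density $1+Nu-z\ge(1+Nu)(1-z)$. The density of $\nu$ is $(1+u)^N(1-\eta/r)^{r-N}\le(1+u)^Ne^{-z}$. Now $-z-\log(1-z)\le s^2$, and
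$$\log\frac{(1+u)^N}{1+Nu}=\sum_{i=0}^{N-1}\log\Big(1+\frac{iu^2}{1+(i+1)u}\Big)\le\binom N2\frac{u^2}{1+u}.$$
Under $\nu$ we have $\mathbb E\binom N2\le\frac12r^2\gamma^2(1+u)^2$. Since $r\gamma u\le s$, it follows that $\operatorname{KL}(\nu\|\mu)\le s^2+\frac12s^2(1+u)$. ∎

**Side information.** For a pair $e$, let $\mathcal L_e=\{k\in[K]:e\in H_k\}$. These sets are independent and identically distributed. Put
$$U=\{e:\mathcal L_e\neq\emptyset\},\qquad D=\{e:|\mathcal L_e|\ge2\}.$$
Then
$$\rho_0:=\Pr[e\in U]\le K\lambda/n,\qquad \mathbb E|D|\le n^2p(Ks)^2=O(nK^2/d).\tag{10}$$
Given all the $\mathcal L_e$, the edges of $H_0$ are independent. They have probability $s$ on $U$, and elsewhere they have probability
$$a=\frac{ps(1-s)^K}{1-p+p(1-s)^K}\ge\frac{ps}{2}=\frac{\lambda}{2n}.$$

We generate the sets $\mathcal L_e$ as follows. First draw $D$ and $(\mathcal L_e)_{e\in D}$. Give each pair $e\notin D$ an independent uniform *color* in $[K]$ and an independent uniform *label* $\omega_e\in[0,1]$. Let $\mathcal L_e$ consist of the color of $e$ if $\omega_e\le\rho$, and let it be empty otherwise. Here $\rho=\Pr\big[|\mathcal L_e|=1\ \big|\ |\mathcal L_e|\le1\big]\le\rho_0$.

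Let $g_k(v)\in\{0,1,\dots,\infty\}$ be the generation of $v$ in reference $k$. A function $g$ that vanishes only at $o_k$ equals $g_k$ if and only if both of the following hold:

- (a) no edge $uv$ of $H_k$ has $g(v)>g(u)+1$;
- (b) every $v$ with $0<g(v)<\infty$ has a neighbor $u$ in $H_k$ with $g(u)=g(v)-1$.

Condition on $D$, $(\mathcal L_e)_{e\in D}$, the colors, and $g_1,\dots,g_K$. Requirement (a) then says that certain individual labels exceed $\rho$. Requirement (b), for each $(k,v)$ where it is not already met by an edge of $D$, says that $\min_{e\in B}\omega_e\le\rho$ on the set
$$B=\{uv\notin D:\ uv\text{ has color }k,\ g_k(u)=g_k(v)-1\}.$$
We call these sets *blocks*. There are at most $Kn$ of them. Because each pair has one color, the blocks are disjoint from one another and from the pairs constrained by (a).

Let $\mathcal Y$ consist of everything just conditioned on, together with the value (but not the location) of the smallest label in each block. It determines the infection sequences of the references. Given $\mathcal Y$, the restrictions of $U$ to the blocks and to the remaining individual pairs are independent. In a block $B$, one uniformly chosen pair belongs to $U$, and the others do so independently with a common probability $\rho_B\le\rho$.

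The conditional law of $H_0$ therefore factors in the same way. On a block $B$ it is the law $\mu$ of Lemma 13, with $r=|B|$ and $\gamma=a+(s-a)\rho_B\ge ps/2$.

**Lemma 14 (Blocks hide their edges).** *The sum $V=\sum_B1/|B|$ over all blocks satisfies $\mathbb EV=O(K^2\log n)$.*

*Proof.* Condition on $D$, $(\mathcal L_e)_{e\in D}$, the colors, and generations $0,\dots,t$ of reference $k$. For an uninfected vertex $v$, let $B$ be the set of pairs outside $D$ of color $k$ that join $v$ to generation $t$. Their labels are still independent and uniform, so $B$ becomes a block with probability at most $\rho|B|$. The expected contribution of $(k,t,v)$ to $V$ is thus at most $\rho$, and it is zero if generation $t$ is empty. Hence $\mathbb EV\le Kn\rho\,\mathbb E(T+1)$. Apply (10) and Lemma 8. ∎

*Proof of Theorem 2.* We compare three laws of $\mathcal Y$ and the target. The marginal of $\mathcal Y$ is the same in all three, and the target's seed is independent and uniform.

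- Under $P$, the graph $H_0$ has its true conditional law given $\mathcal Y$.
- Under $\tilde P$, its edges are conditionally independent, with the true marginals $q_e=\Pr[e\in H_0\mid\mathcal Y]$.
- Under $Q$, it is a $G(n,\lambda/n)$ graph independent of $\mathcal Y$.

Relative entropies below refer to the law of $(\mathcal Y,S_0,S_1,\dots)$.

**From $P$ to $\tilde P$.** By data processing, Lemmas 13 and 14, and (9),
$$\operatorname{KL}(\tilde P\|P)\le\frac32s^2Kn+\frac{s^2}{p}\,\mathbb EV=O\Big(\kappa+\kappa\,\frac{K\log n}{d}\Big)=O(\kappa).\tag{11}$$

**Size of the inhomogeneity.** Define symmetric matrices with zero diagonal by
$$M_{uv}=\Pr[uv\in U\mid\mathcal Y]-\rho_0,\qquad \Delta_{uv}=\theta_{uv}-\theta,$$
where $\theta_{uv}=-\log(1-q_{uv})$ and $\theta=-\log(1-\lambda/n)$. Since $q_{uv}=\lambda/n+(s-a)M_{uv}$, we have
$$\Delta_{uv}=\frac{s-a}{1-\lambda/n}\,M_{uv}+O(s^2M_{uv}^2).\tag{12}$$

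We have $|M_e|\le1$ on $D$, $|M_e|\le1/|B|+\rho_0$ on a block $B$, and $|M_e|\le\rho_0$ elsewhere. By (10) and Lemma 14, $\mathbb E\|M\|_F^2=O(nK^2/d+K^2\log n)$. So (9) and (12) give
$$\mathbb E\|\Delta\|_F^2=O(\kappa^2/\log n).\tag{13}$$

For the row sums, note that $\sum_uM_{uv}$ is the centered conditional expectation of $\deg_U(v)$. Its second moment is at most $\operatorname{Var}\deg_U(v)\le\lambda K$. Also $\sum_uM_{uv}^2\le\mathbb E[\deg_U(v)\mid\mathcal Y]+n\rho_0$, which has second moment $O(K^2)$. By (12),
$$\mathbb E\|\Delta\mathbf 1\|_2^2=O(ns^2K+ns^4K^2)=O(\kappa).\tag{14}$$

**From $\tilde P$ to $Q$.** Fix $\mathcal Y$ and $S_0,\dots,S_t$, with $w=|S_t|\ge1$. Under both laws, the uninfected vertices join $S_{t+1}$ independently. A vertex $v$ joins with the probability that a Poisson variable is positive. The Poisson mean is $w\theta$ under $Q$, and it is $\sum_{u\in S_t}\theta_{uv}\ge w\lambda/(2n)$ under $\tilde P$. We have $\operatorname{KL}(\mathrm{Poi}(x)\|\mathrm{Poi}(x'))\le(x-x')^2/x'$. By data processing, the relative entropy of this step is therefore at most
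$$\frac{2n}{\lambda w}\sum_{v\in[n]}\Big(\sum_{u\in S_t}\Delta_{uv}\Big)^2.$$

Under $Q$, given $\mathcal Y$ and $w$, the set $S_t$ is a uniformly random $w$-subset of $[n]$. For such a subset,
$$\mathbb E\Big(\sum_{u\in S_t}\Delta_{uv}\Big)^2\le\frac wn\sum_u\Delta_{uv}^2+\frac{w^2}{n^2}\Big(\sum_u\Delta_{uv}\Big)^2.$$
We sum over $t$ by the chain rule and use $\sum_t|S_t|\le n$. Together with Lemma 8, (13) and (14), this gives
$$\operatorname{KL}(Q\|\tilde P)\le\frac2\lambda\Big(\mathbb E(T+1)\cdot\mathbb E\|\Delta\|_F^2+\mathbb E\|\Delta\mathbf 1\|_2^2\Big)=O(\kappa).\tag{15}$$

Pinsker's inequality, (11) and (15) give the total variation bound. For any laws $\nu,\mu$ and any event $\mathcal A$, data processing gives
$$\nu(\mathcal A)\log\frac1{\mu(\mathcal A)}\le\operatorname{KL}(\nu\|\mu)+\log2.$$
So $P(\mathcal A_n)\to0$ implies $\tilde P(\mathcal A_n)\to0$, which implies $Q(\mathcal A_n)\to0$. This proves part 1. The same conclusion holds after adjoining $\pi$ and the output of any estimator, since these are generated from the infection sequences by the same kernel under all three laws.

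**Completing the proof.** Fix an estimator $\hat C$, and let $\mathcal I=[\zeta/(4\lambda),\zeta/2]$. Let $\xi$ be the smallest point of $\hat C/n$ in $\mathcal I$, or $\zeta/2$ if there is none.

Under $Q$, given $C$, the order $\pi$ is a uniformly random list of $m$ distinct vertices, independent of the references. So $\xi$ is conditionally independent of $C$ given $m$. By Lemma 9, there is a small $\eta=\eta(\lambda)>0$ such that $\xi$ lies within $\eta$ of some $x_t$ with $Q$-probability at most $\zeta^2/4$.

If (2) holds and $h(C,\hat C)\le\eta n$, then $\hat C/n$ meets $\mathcal I$, and $\xi$ does lie within $\eta$ of some $x_t$. Since $Q(\mathcal E)\ge\zeta^2-o(1)$, we conclude that
$$Q\big[\mathcal E,\ h(C,\hat C)>\eta n\big]\ge\zeta^2/2$$
for large $n$, uniformly over estimators. On this event $\operatorname{dis}(C,\hat C)>\eta^2$, by Lemma 6. By contiguity, its $P$-probability cannot tend to zero along any subsequence, for any choice of estimators. This proves part 2 with $\epsilon=\eta^2$. ∎

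The last step also covers the case of no references, in which $P=Q$ and $\mathcal E$ is replaced by the event that the target is major. This justifies the first claim of Example 1.

### B.4 Proof of Proposition 4

Extend $\bar\Phi$ to $[0,n]$ by its defining formula. Put $\bar b_0=1$ and $\bar b_{t+1}=\bar\Phi(\bar b_t)$, and output
$$\hat C=\{0,m\}\cup\{\min(\lfloor\bar b_t\rfloor,m):t\ge0\}.$$

The function $\bar\Phi$ is positive, increasing and concave, so $|\log\bar\Phi(k)-\log\bar\Phi(k')|\le|\log k-\log k'|$. Let $e_t=|\log(b_t/\bar b_t)|$, so that $e_0=0$. By (1), simultaneously for all $t$ with $e_t\le1$,
$$e_{t+1}\le e_t+O_P(\lambda^{-1/6})\,\bar b_{t+1}^{-1/3}.$$

Let $t^*$ be the first $t$ with $\bar b_t\ge n/2$. We have $\bar b_1\ge\lambda$. For large $\lambda$, concavity gives $\bar b_{t+1}\ge\frac32\bar b_t$ for all $t<t^*$. Summing the geometric series, we get $\max_{t\le t^*+1}e_t=O_P(\lambda^{-1/2})$.

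Finally, $\bar b_{t^*+1}\ge n(1-e^{-\lambda/2})$. Both sequences are nondecreasing and at most $n$, so from time $t^*+1$ on they stay within $O_P(n\lambda^{-1/2})$ of $n$. Thus $h(C,\hat C)=O_P(n\lambda^{-1/2})$, and Lemma 6 completes the proof. ∎
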